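# Comparing regularity conditions for the subdifferential of a sum

Claude

*Autonomous unpublished manuscript*

**Abstract.** Each way of splitting a sum of $m$ proper convex lower semicontinuous functions into nonnegatively weighted partial sums gives a perturbation function, and with it a lower semicontinuous type and a closedness type regularity condition. In every normed space of dimension at least $m+2$ we determine when these conditions for finitely many splittings force one of them for another splitting of the same sum, whatever the functions. Counterexamples are constructed in all remaining cases. We also determine when the dual problem of one splitting is always at least as good as that of another. Both answers change on passing from finite to infinite dimension. In particular, an inclusion between subdifferentials of partial sums of four functions holds without any regularity condition exactly in the finite dimensional normed spaces.

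**Keywords:** conjugate functions, convex subdifferentials, regularity conditions, stable zero duality gap, perturbation functions

**AMS Subject Classification:** 90C46, 49N15, 90C25

## 1. Introduction

A convex optimization problem has many perturbation functions, and each leads to its own dual problem and subdifferential formulae. Boţ and Grad [4] attach two regularity conditions to a perturbation function. The lower semicontinuous type condition $(LSC)$ expresses stable zero duality gap, and the closedness type condition $(RC)$ expresses stable strong duality. They prove that each is equivalent to a formula for $\varepsilon$-subdifferentials. They then apply this to several perturbations of the same problem, which differ in the terms that are shifted separately, and obtain a separate condition for each.

For a fixed perturbation these equivalences cannot be improved. However, a condition verified for one perturbation may also deliver the formulae belonging to others. We determine how far this goes for the problem

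$$(P)\qquad \inf_{x\in X}\ \sum_{i=1}^m w_if_i(x),$$

when the perturbations are obtained by dividing the objective function into weighted partial sums and shifting each of them independently. A function may be shared by several partial sums, as happens in decomposition methods.

Our first result describes the pairs of splittings whose dual problems and subdifferential formulae are comparable for all choices of the functions. In an infinite dimensional normed space, all comparisons come from cutting the partial sums into proportional parts and regrouping these. In finite dimension there are more. For instance,

$$\partial(f_1+f_2)(x)+\partial(f_2+f_3)(x)+\partial(f_3+f_4)(x)\subseteq\partial(f_1+f_2+f_3)(x)+\partial(f_2+f_3+f_4)(x)\tag{1}$$

always holds in $\mathbb R^n$, and it can fail in every infinite dimensional normed space.

Our second result describes the implications between the regularity conditions. Call the index set of a partial sum a *block*. In finite dimension, $(LSC)$ or $(RC)$ passes from finitely many given splittings to a new one under two requirements: every new block is a union of given blocks, and one of the given splittings has each of its blocks inside a new block. In infinite dimension the weights enter the criterion. If the criterion fails in a normed space of dimension at least $m+2$, we construct functions which satisfy $(RC)$ for all the given splittings and violate even the weakest formula of [4] for the new one. We also describe all the patterns in which the two conditions can hold on a finite set of splittings.

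Closedness conditions for sums were studied in [5, 6], and Borwein, Burachik and Yao [2] characterized $(LSC)$ for $m$ separately shifted summands. These works concern one splitting at a time. Wanka and Boţ [13] compared the Lagrange, Fenchel and Fenchel–Lagrange duals of a constrained problem. The calculus of Hiriart-Urruty and Phelps [8] needs no regularity condition, but unlike (1) it involves closures and approximate subdifferentials. We are not aware of an earlier occurrence of (1) or of the classifications below.

Several ingredients have known sources. The order governing the infinite dimensional case, and its description by concave functions, come from Blackwell's comparison of experiments [1]. Restricting functions to a smaller affine set in order to restore a qualification condition is the idea of facial reduction [3], developed for sums of functions in [11]. The structure this produces here is a set-valued version of Sprumont's population monotonic allocation schemes [12]. The linear inequalities satisfied by cooperative games admitting such a scheme, among them the scalar analogue of (1), were described by Norde and Reijnierse [9].

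## 2. Preliminaries

### 2.1. Notions

Let $X$ be a real separated locally convex space and $X^*$ its dual with the weak* topology. We use the standard notations $\operatorname{dom}g$, $\operatorname{epi}g$, $g^*$, $\partial g$ and $\partial_\varepsilon g$. Subdifferentials are empty outside the domain. The infimal convolution is denoted by $\square$, and the indicator and support functions of a set $U$ by $\delta_U$ and $\sigma_U$.

Fix $N=\{1,\dots,m\}$ and a vector $w\in\mathbb R^m$ with positive entries. A *family* on $X$ consists of proper convex lower semicontinuous functions $f_1,\dots,f_m$ whose domains have a common point. For $a\in\mathbb R^m_+\setminus\{0\}$ put

$$f_a=\sum_{i\in\operatorname{supp}a}a_if_i,\qquad E(a)=\operatorname{epi}f_a^*.$$

Terms with coefficient zero are always omitted, also in sums of sets. This differs from the convention $0f=\delta_{\operatorname{dom}f}$ of [4]. The sets $E(a)$ are convex, and

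$$E(ta)=tE(a)\quad(t>0),\qquad E(a)+E(b)\subseteq E(a+b).\tag{2}$$

A *splitting* is a finite list $A=(a^1,\dots,a^p)$ of nonzero vectors of $\mathbb R^m_+$ with sum $w$. Its *blocks* are the sets $\operatorname{supp}a^k$. It determines the perturbation function

$$\Phi_A(x,y_1,\dots,y_p)=\sum_{k=1}^pf_{a^k}(x+y_k)$$

of $(P)$. The value $\Phi_A^*(x^*,y_1^*,\dots,y_p^*)$ is $\sum_kf_{a^k}^*(y_k^*)$ if $\sum_ky_k^*=x^*$, and $+\infty$ otherwise. Hence the objects considered in [4] become

$$S_A:=\operatorname{Pr}_{X^*\times\mathbb R}(\operatorname{epi}\Phi_A^*)=\sum_kE(a^k),\qquad h_A:=\inf_{y^*}\Phi_A^*(\cdot,y^*)=f_{a^1}^*\square\cdots\square f_{a^p}^*,$$

$$D^A_\varepsilon(x):=\operatorname{Pr}_{X^*}(\partial_\varepsilon\Phi_A(x,0))=\bigcup_{\varepsilon_k\ge0,\ \sum_k\varepsilon_k=\varepsilon}\ \sum_k\partial_{\varepsilon_k}f_{a^k}(x).$$

The number $-h_A(x^*)$ is the dual optimal value for the objective function $f_w-x^*$. The set $D^A_\varepsilon(x)$ is empty for $x\notin\operatorname{dom}f_w$, and otherwise

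$$D^A_\varepsilon(x)=\{x^*:(x^*,\langle x^*,x\rangle-f_w(x)+\varepsilon)\in S_A\}.\tag{3}$$

We consider the two regularity conditions, the sum rule and the limiting formula:

- $(RC_A)$: $S_A$ is closed;
- $(LSC_A)$: $h_A$ is lower semicontinuous;
- $(SR_A)$: $\partial f_w(x)=\sum_k\partial f_{a^k}(x)$ for all $x\in X$;
- $(LF_A)$: $\partial f_w(x)=\bigcap_{\eta>0}D^A_\eta(x)$ for all $x\in X$.

Let $B=(b^1,\dots,b^q)$ be another splitting. A *plan* from $A$ to $B$ consists of vectors $\xi^{kl}\in\mathbb R^m_+$ such that

$$\sum_l\xi^{kl}=a^k,\qquad\sum_k\xi^{kl}=b^l,\qquad \xi^{kl}=0\ \text{ unless }\operatorname{supp}a^k\subseteq\operatorname{supp}b^l.$$

It is *proportional* if each $\xi^{kl}$ is a multiple of $a^k$. For finite dimensional $X$ we write $A\preceq_XB$ if there is a plan from $A$ to $B$. For infinite dimensional $X$ we write $A\preceq_XB$ if there is a proportional one.

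Let $\mathcal R$ be a nonempty finite set of splittings. We define a convex cone $T_X(\mathcal R)\subseteq\mathbb R^m_+$ as follows. For infinite dimensional $X$ it is generated by the vectors occurring in the members of $\mathcal R$. For finite dimensional $X$ it consists of $0$ and all nonnegative vectors whose support is a union of blocks of members of $\mathcal R$. We say that $B$ *follows from $\mathcal R$ in $X$* if

- **(F1)** every $b^l$ belongs to $T_X(\mathcal R)$;
- **(F2)** there is $A\in\mathcal R$ such that for every $k$ one has $b^l-\delta a^k\in T_X(\mathcal R)$ for some $l$ and some $\delta>0$.

*Remark 1.* Let $X$ be finite dimensional. Then (F1) says that each block of $B$ is a union of blocks of members of $\mathcal R$. Given (F1), condition (F2) says that some member of $\mathcal R$ has each of its blocks inside a block of $B$. Indeed, $b^l-\delta a^k\ge0$ forces $\operatorname{supp}a^k\subseteq\operatorname{supp}b^l$, and under this inclusion $b^l-\delta a^k$ has the same support as $b^l$ for small $\delta$.

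### 2.2. Results

We first state Lemmas 2.1 and 2.2 and Theorems 3.1 and 4.1 of [4] for $\Phi_A$.

**LEMMA 2.1** *One has $\operatorname{cl}S_A=E(w)$ and $\operatorname{cl}h_A=f_w^*$. Moreover,*

$$(RC_A)\iff S_A=E(w)\iff\partial_\varepsilon f_w(x)=D^A_\varepsilon(x)\quad\forall x\in X\ \forall\varepsilon\ge0,$$

$$(LSC_A)\iff h_A=f_w^*\iff\partial_\varepsilon f_w(x)=\bigcap_{\eta>0}D^A_{\varepsilon+\eta}(x)\quad\forall x\in X\ \forall\varepsilon\ge0.$$

Thus $(RC_A)$ implies $(LSC_A)$ and $(SR_A)$, and each of these implies $(LF_A)$. The usual homogenization turns a failure of the strongest of the four properties into a failure of the weakest.

**LEMMA 2.2** *Given a family on $X$, consider the family of sublinear functions $F_i=\sigma_{\operatorname{epi}f_i^*}$ on $X\times\mathbb R$, and mark the objects associated with it by a tilde. For every splitting $A$ and every $\varepsilon\ge0$,*

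$$\tilde S_A=S_A\times\mathbb R_+,\qquad\tilde h_A=\delta_{S_A},\qquad\tilde D^A_\varepsilon(0)=S_A,\qquad\partial F_w(0)=E(w).$$

*In particular, each of $(RC_A)$, $(LSC_A)$, $(SR_A)$ and $(LF_A)$ for the new family is equivalent to $(RC_A)$ for the original one.*

*Proof.* The first assertion of Lemma 2.1, applied to the summands of $f_a$, gives $E(a)=\operatorname{cl}\sum_ia_i\operatorname{epi}f_i^*$. Hence $F_a=\sigma_{E(a)}$ and $F_a^*=\delta_{E(a)}$, which yields the four identities. If $S_A=E(w)$, then $\tilde S_A$ is closed. If $S_A\ne E(w)$, the limiting formula for the new family fails at $0$. ∎

The next lemma is the source of the additional rules in finite dimension.

**LEMMA 2.3** *For every family on a finite dimensional space there are convex sets $E_{i,J}$, where $i\in J\subseteq N$, such that $E_{i,J}\subseteq E_{i,K}$ whenever $J\subseteq K$, and*

$$E(a)=\sum_{i\in J}a_iE_{i,J}\qquad\text{whenever }\operatorname{supp}a=J.$$

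*Proof.* Let $M_J$ be the affine hull of $C_J=\bigcap_{j\in J}\operatorname{dom}f_j$. Put $f_{i,J}=f_i+\delta_{M_J}$ and $E_{i,J}=\operatorname{epi}f_{i,J}^*$. If $J\subseteq K$, then $f_{i,J}\le f_{i,K}$, which gives the inclusion.

If $\operatorname{supp}a=J$, then $f_a=\sum_{i\in J}a_if_{i,J}$. Since $C_J\subseteq\operatorname{dom}f_{i,J}\subseteq M_J$, a relative interior point of $C_J$ lies in the relative interior of every $\operatorname{dom}f_{i,J}$. By [10, Theorem 16.4], the conjugate of this sum is the infimal convolution of the conjugates, with the infimum attained. This is the stated identity. ∎

We now construct the examples. The first construction prescribes a projection of the subdifferentials at the origin and ensures that nothing else obstructs $(RC)$.

**LEMMA 2.4** *Let $X$ be an infinite dimensional normed space, let $\kappa\in\{0,1\}$, and let $(\gamma_s,c_s)\in\mathbb R\times\mathbb R^m$ for $s=1,\dots,r$. Put*

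$$G(a)=\{\alpha\in\mathbb R:\ \gamma_s\alpha\le n^\kappa\langle c_s,a\rangle\text{ for all }s\text{ and all sufficiently large }n\in\mathbb N\}.$$

*There are $e\in X$ and a family on $X$, vanishing at $0$, such that:*

(i) *$\{\langle u,e\rangle:u\in\partial f_a(0)\}=G(a)$ for all $a\in\mathbb R^m_+\setminus\{0\}$;*

(ii) *$(LSC_A)$ holds for every splitting $A$;*

(iii) *each of $(RC_A)$ and $(SR_A)$ is equivalent to $\sum_kG(a^k)=G(w)$.*

*Proof.* By induction and the Hahn–Banach theorem, $X$ contains an infinite sequence of unit vectors with continuous biorthogonal functionals. Label the vectors $e$, $z_s$ and $x_{s,n}$, where $s\le r$ and $n\ge1$, and the functionals $e^*$, $z_s^*$ and $x_{s,n}^*$. Put

$$v_{s,n}=\gamma_se+\frac{z_s+x_{s,n}}n,$$

and let $\Delta$ be the closed convex hull of $0$ and the points $n^{-2}v_{s,n}$. The functionals $\lambda_{s,n}=n^3x_{s,n}^*$ are biorthogonal to these points. On $\Delta$ they are therefore nonnegative, with sum at most $1$. Define

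$$f_i(x)=\sum_{s,n}n^{\kappa-2}(c_s)_i\,\lambda_{s,n}(x)\quad(x\in\Delta),\qquad f_i(x)=+\infty\quad(x\notin\Delta).$$

The coefficients tend to zero, so the series converges uniformly on $\Delta$. Thus $f_i$ is continuous and affine on $\Delta$, and we have a family. The supremum defining $f_a^*$ can be taken over the points generating $\Delta$. With

$$R_{s,n}(u,a)=\langle u,v_{s,n}\rangle-n^\kappa\langle c_s,a\rangle,$$

which is linear in $(u,a)$, this gives

$$E(a)=\{(u,\rho):\rho\ge0,\ R_{s,n}(u,a)\le n^2\rho\ \text{ for all }s,n\}.\tag{4}$$

By adding a multiple of $x_{s,n}^*$ to $u$, we can give $R_{s,n}(u,a)$ any value without changing $\langle u,e\rangle$ or any other $R_{s',n'}(u,a)$.

(i) A functional $u$ belongs to $\partial f_a(0)$ exactly when all $R_{s,n}(u,a)$ are nonpositive. For $\alpha=\langle u,e\rangle$,

$$R_{s,n}(u,a)=-\big(n^\kappa\langle c_s,a\rangle-\gamma_s\alpha\big)+O(1/n).$$

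The sequence in parentheses is constant or tends to $\pm\infty$. Hence $u\in\partial f_a(0)$ implies $\alpha\in G(a)$. Conversely, if $\alpha\in G(a)$, then $\alpha e^*$ violates only finitely many of the inequalities, and these can be corrected as described above.

The other two assertions use the following observation. Let $(u,\rho)\in E(w)$, and suppose that $u=\sum_{k=1}^pu_k$ with

$$R_{s,n}(u_k,a^k)\le n^2\rho/p\quad\text{for all }k\text{ and all but finitely many }(s,n).\tag{5}$$

Then $(u,\rho)\in S_A$. Indeed, for each exceptional pair add multiples of $x_{s,n}^*$ to the $u_k$ so that $R_{s,n}(u_k,a^k)=R_{s,n}(u,w)/p$ for all $k$. By linearity these corrections have sum zero, and afterwards $(u_k,\rho/p)\in E(a^k)$.

(ii) If $\rho>0$, then $u_k=u/p$ satisfies (5), since the left-hand side is $O(n)$. As $f_w^*\ge0$, the set $S_A$ contains the strict epigraph of $f_w^*$. Thus $h_A=f_w^*$.

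(iii) The condition $(RC_A)$ implies $(SR_A)$, which by (i) implies $\sum_kG(a^k)=G(w)$. Assume this equality. It remains to show that every $(u,0)\in E(w)$ lies in $S_A$.

By (i), $\alpha=\langle u,e\rangle$ can be written as $\sum_k\alpha_k$ with $\alpha_k\in G(a^k)$. Each sequence $\theta_{k,s}(n)=n^\kappa\langle c_s,a^k\rangle-\gamma_s\alpha_k$ is a nonnegative constant or tends to $+\infty$. Put

$$u_k=\alpha_ke^*+\frac{u-\alpha e^*}p+\sum_s\beta_{k,s}z_s^*,$$

where the numbers $\beta_{k,s}$ will satisfy $\sum_k\beta_{k,s}=0$. Then $\sum_ku_k=u$ and

$$R_{s,n}(u_k,a^k)=-\theta_{k,s}(n)+\frac1n\Big(\beta_{k,s}+\frac{\langle u,z_s+x_{s,n}\rangle}p\Big).$$

Fix $s$. If all the sequences $\theta_{k,s}$ vanish, take $\beta_{k,s}=0$. The last expression then equals $R_{s,n}(u,w)/p\le0$. Otherwise choose $k_0$ with $\lim_n\theta_{k_0,s}(n)>0$, and take $\beta_{k,s}=-2\|u\|$ for $k\ne k_0$ and $\beta_{k_0,s}=2(p-1)\|u\|$. The expression is then nonpositive for all $n$ if $k\ne k_0$, and for all large $n$ if $k=k_0$. So (5) holds with $\rho=0$. ∎

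**LEMMA 2.5** *Let $m+1\le\dim X<\infty$ and $i\in N$. Let $\mathcal U$ be a collection of subsets of $N$ which contains $N$ and is closed under taking supersets.*

(i) *There are $e\in X$ and a family for which $\{\langle u,e\rangle:u\in\partial f_a(0)\}$ equals $[0,a_i]$ if $\operatorname{supp}a\in\mathcal U$, and $\{0\}$ otherwise.*

(ii) *There is a family for which $(RC_A)$ holds exactly when some block of $A$ belongs to $\mathcal U$.*

(iii) *If $i\in J_0\subsetneq N$, there is a family for which $(RC_A)$ holds exactly when $A$ has no block $J$ with $i\in J\subseteq J_0$.*

*For the families in (ii) and (iii), every $(LSC_A)$ holds and $(SR_A)$ is equivalent to $(RC_A)$.*

*Proof.* We work in $\mathbb R\times\mathbb R^m$ or in $\mathbb R$ and extend the functions by $+\infty$ to $X$. Let $Q\subseteq\mathbb R^m_+$ be the convex cone generated by $0$ and the characteristic vectors $\mathbf 1_{N\setminus K}$ with $K\notin\mathcal U$. Put $Q_J=\{y\in Q:y_j=0\text{ for all }j\in J\}$. Then

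$$Q_J=\{0\}\ \text{ if }J\in\mathcal U,\qquad 0\ne\mathbf 1_{N\setminus J}\in Q_J\ \text{ if }J\notin\mathcal U.$$

Write $|y|=\sum_jy_j$ and $e=(1,0)\in\mathbb R\times\mathbb R^m$. If a nonnegative function vanishes on the parabola $\{(t,t^2\mathbf 1_{N\setminus J}):t\in\mathbb R\}$, then $0$ is a subgradient at the origin, and every subgradient there annihilates $e$.

(i) Let $f_j=\delta_{\mathbb R\times Q_{\{j\}}}$ for $j\ne i$. Let $f_i(t,y)=\max\{0,t-\sqrt{|y|}\}$ on $\mathbb R\times Q_{\{i\}}$, and $+\infty$ elsewhere. If $J=\operatorname{supp}a\in\mathcal U$, then $f_a$ has domain $\mathbb R\times\{0\}$ and equals $a_i\max\{0,t\}$ there. Otherwise it vanishes on the parabola. This proves (i).

In (ii) and (iii) we shall have $f_w=\delta_{\{0\}}$. Then $\operatorname{cl}h_A=0$, so the domain of $h_A$ is dense and convex, hence equal to $X^*$. Being finite and convex, $h_A$ is continuous. Moreover $E(w)=X^*\times\mathbb R_+$. By (3), each of $(RC_A)$ and $(SR_A)$ is therefore equivalent to

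$$\sum_k\partial f_{a^k}(0)=X^*.\tag{6}$$

(ii) Let $f_j$ be the indicator function of $\{(t,y):y\in Q_{\{j\}},\ t^2\le|y|\}$. If $\operatorname{supp}a\in\mathcal U$, then $f_a=\delta_{\{0\}}$ and $\partial f_a(0)=X^*$. Otherwise $\partial f_a(0)$ is nonempty and annihilates $e$. Hence (6) holds exactly when some block lies in $\mathcal U$.

(iii) On $\mathbb R$, let $f_i(t)=-\sqrt t$ for $t\ge0$ and $f_i(t)=+\infty$ for $t<0$. Let $f_j=\delta_{\mathbb R_+}$ for $j\in J_0\setminus\{i\}$ and $f_j=\delta_{\{0\}}$ for $j\notin J_0$. Every splitting has a block not contained in $J_0$, and this block contributes $X^*$ to (6). A block $J$ contributes the empty set exactly when $i\in J\subseteq J_0$. ∎

## 3. Comparison of dual problems and of formulae for $\varepsilon$-subdifferentials

Throughout this section $A=(a^1,\dots,a^p)$ and $B=(b^1,\dots,b^q)$ are splittings of $w$.

**THEOREM 3.1**

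(i) *If $A\preceq_XB$, then every family on $X$ satisfies*

$$S_A\subseteq S_B,\qquad h_B\le h_A,\qquad D^A_\varepsilon(x)\subseteq D^B_\varepsilon(x)\quad\forall x\in X\ \forall\varepsilon\ge0.\tag{7}$$

(ii) *Let $X$ be a normed space of dimension at least $m+2$. If $A\not\preceq_XB$, there are a family of sublinear functions on $X$ and $x^*\in X^*$ such that*

$$x^*\in D^A_0(0),\qquad h_A(x^*)=0,\qquad h_B(x^*)=+\infty.$$

*Thus all three relations in (7) fail, the last one at $x=0$ for every $\varepsilon\ge0$.*

*Proof.* (i) The second relation follows from the first, and so does the third by (3). For a proportional plan, convexity and (2) give

$$S_A=\sum_{\xi^{kl}\ne0}E(\xi^{kl})\subseteq\sum_lE(b^l)=S_B.$$

For an arbitrary plan and finite dimensional $X$, convexity and Lemma 2.3 give

$$S_A=\sum_{k,l,i}\xi_i^{kl}E_{i,\operatorname{supp}a^k}\subseteq\sum_{k,l,i}\xi_i^{kl}E_{i,\operatorname{supp}b^l}=S_B.$$

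(ii) Identify $X$ with $X_0\times\mathbb R$, where $X_0$ is a closed hyperplane. It suffices to find a family on $X_0$ with

$$\sum_k\partial f_{a^k}(0)\not\subseteq\sum_l\partial f_{b^l}(0).\tag{8}$$

Indeed, (3) then gives $S_A\not\subseteq S_B$. The homogenized family of Lemma 2.2, with any $x^*\in S_A\setminus S_B$, has the required properties.

Let $X$ be infinite dimensional. The tuples $(\sum_kt_{kl}a^k)_{l\le q}$, with $t_{kl}\ge0$ and $\sum_lt_{kl}=1$, form a polytope which does not contain $(b^l)_{l\le q}$. Separation yields $c_1,\dots,c_q\in\mathbb R^m$ with

$$\sum_l\langle c_l,b^l\rangle<\sum_k\min_l\langle c_l,a^k\rangle.$$

For $\psi=\min_l\langle c_l,\cdot\rangle$ it follows that $\sum_l\psi(b^l)<\sum_k\psi(a^k)$. Apply Lemma 2.4 with $\kappa=0$ and the pairs $(1,c_l)$. Then $G(a)=(-\infty,\psi(a)]$, and evaluation at $e$ proves (8).

Let $X$ be finite dimensional. The conditions on a plan separate into $m$ transportation problems. The $i$th has supplies $a_i^k$ and demands $b_i^l$, both of total $w_i$, and it has an arc from $k$ to $l$ when $\operatorname{supp}a^k\subseteq\operatorname{supp}b^l$. One of these problems, say the $i$th, is infeasible. By the supply–demand theorem [7], some set of sources has total supply greater than the total demand of its neighbours. Let $\mathcal U$ consist of all supersets of the blocks of these sources. Then

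$$\sum_{k:\ \operatorname{supp}a^k\in\mathcal U}a_i^k>\sum_{l:\ \operatorname{supp}b^l\in\mathcal U}b_i^l,$$

and the family of Lemma 2.5(i) satisfies (8). ∎

**COROLLARY 3.2** *A normed space $X$ is finite dimensional if and only if (1) holds for all proper convex lower semicontinuous functions $f_1,\dots,f_4$ on $X$ and all $x\in X$.*

*Proof.* If the domains have no common point, the left-hand side of (1) is empty. So it suffices to consider families. Take $w=(1,2,2,1)$ and

$$A=\big((1,1,0,0),(0,1,1,0),(0,0,1,1)\big),\qquad B=\big((1,1,1,0),(0,1,1,1)\big).\tag{9}$$

A plan is given by $\xi^{11}=a^1$, $\xi^{21}=(0,0,1,0)$, $\xi^{22}=(0,1,0,0)$, $\xi^{32}=a^3$ and $\xi^{12}=\xi^{31}=0$. There is no proportional plan, since $(1,-1,1,-1)$ is orthogonal to every $a^k$ but not to $b^1$. Now apply Theorem 3.1 with $\varepsilon=0$. ∎

*Remark 2.* In $\ell_2$ there is a short counterexample to (1), namely $f_i(x)=\sum_n(n^2x_n^2+(-1)^ix_n)$. The $n$th term is at least $-1/(4n^2)$, so these functions are proper, convex and lower semicontinuous. Each $f_i+f_{i+1}$ attains its minimum at $0$, whereas a subgradient of $f_1+f_2+f_3$ at $0$ would have all coordinates equal to $-1$.

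## 4. Implications between the regularity conditions

A regularity condition can pass from $A$ to $B$ even when $A\not\preceq_XB$. Several conditions together can also imply one that none of them implies alone. The next theorem accounts for both effects.

**THEOREM 4.1** *Let $\mathcal R$ be a nonempty finite set of splittings of $w$, and let $B$ be a splitting of $w$.*

(i) *Suppose that $B$ follows from $\mathcal R$ in $X$. If a family on $X$ satisfies $(LSC_A)$ for all $A\in\mathcal R$, then it satisfies $(LSC_B)$. The same holds with $(RC)$, or with $(SR)$, in place of $(LSC)$.*

(ii) *Let $X$ be a normed space of dimension at least $m+2$, and suppose that $B$ does not follow from $\mathcal R$ in $X$. Then there are two families on $X$, both satisfying $(RC_A)$ for all $A\in\mathcal R$, such that:*

- (a) *the first satisfies $(LSC)$ for every splitting and violates $(SR_B)$;*
- (b) *the second consists of sublinear functions and violates $(LF_B)$.*

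*Proof.* (i) For $(LSC)$ let $V(a)$ be the strict epigraph of $f_a^*$, and for $(RC)$ let $V(a)=E(a)$. For $(SR)$ fix $x\in\operatorname{dom}f_w$ and let $V(a)=\partial f_a(x)$; at other points the sum rule is trivial. In each case $V$ has convex values and satisfies (2).

For a splitting $A$ put $V(A)=\sum_kV(a^k)$, and put $W=V(w)$. Always $V(A)\subseteq W$, and the property under consideration means $V(A)=W$. By (7), $A\preceq_XA'$ implies $V(A)\subseteq V(A')$. We may assume $W\ne\emptyset$.

Write $T=T_X(\mathcal R)$ and take $A\in\mathcal R$ as in (F2). For each $k$ choose $l(k)$ and $\delta_k>0$ with $b^{l(k)}-\delta_ka^k\in T$. Choose $\delta\in(0,1)$ with $\sum_k\delta/\delta_k\le1$, and define $d^l$ by

$$b^l=(1-\delta)d^l+\delta\sum_{k:\ l(k)=l}a^k.\tag{10}$$

Then $(1-\delta)d^l$ is a convex combination of $b^l$ and the vectors $b^l-\delta_ka^k$ with $l(k)=l$. By (F1) it belongs to $T$. Since $\sum_ld^l=w$, the nonzero vectors $d^l$ form a splitting $C$.

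Let $H=(t^j)_j$ be the splitting obtained by concatenating all members of $\mathcal R$ and dividing their vectors by $|\mathcal R|$. By the hypothesis and the convexity of $W$, we have $V(H)=W$. For $\tau\in(0,1)$ let $C_\tau$ be the splitting consisting of the nonzero vectors $\tau d^l$ and the vector $(1-\tau)w$. We claim that $H\preceq_XC_\tau$ for small $\tau$.

If $X$ is infinite dimensional, write $d^l=\sum_j\mu_{jl}t^j$ with $\mu_{jl}\ge0$, and send $\tau\mu_{jl}t^j$ from $t^j$ to $\tau d^l$. If $X$ is finite dimensional, choose for every $l$ and every $i\in\operatorname{supp}d^l$ an index $j$ with $i\in\operatorname{supp}t^j\subseteq\operatorname{supp}d^l$, and send the amount $\tau d_i^l$ of the $i$th coordinate from $t^j$ to $\tau d^l$. In both cases the remainder of each $t^j$ is nonnegative for small $\tau$. Send these remainders to $(1-\tau)w$, which is their sum and has support $N$. This is a plan, proportional in the first case, and the claim is proved.

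Consequently $W\subseteq\tau V(C)+(1-\tau)W$. Substituting this inclusion into itself and using the convexity of $V(C)$, we get

$$W\subseteq\big(1-(1-\tau)^n\big)V(C)+(1-\tau)^nW\qquad(n\ge1).$$

Choose $n$ with $(1-\tau)^n<\delta$. Since $V(C)\subseteq W$, it follows that

$$W\subseteq(1-\delta)V(C)+\delta W=(1-\delta)V(C)+\delta V(A)\subseteq V(B).$$

The last inclusion comes from (2) and (10).

(ii) We construct the family in (a) assuming only $\dim X\ge m+1$. Performing this construction on a closed hyperplane of $X$ and applying Lemma 2.2 then gives (b).

First let $X$ be finite dimensional. Suppose that (F1) fails. Then there are a block $J_0$ of $B$ and $i\in J_0$ such that no block $J$ of a member of $\mathcal R$ satisfies $i\in J\subseteq J_0$. The blocks of a splitting cover $N$, so $J_0\ne N$, and Lemma 2.5(iii) gives the family.

Suppose that (F1) holds and (F2) fails. Let $\mathcal U$ consist of the subsets of $N$ which lie in no block of $B$. By Remark 1, every member of $\mathcal R$ has a block in $\mathcal U$, and in particular $N\in\mathcal U$. No block of $B$ belongs to $\mathcal U$, so Lemma 2.5(ii) gives the family.

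Now let $X$ be infinite dimensional. The cone $T=T_X(\mathcal R)$ is finitely generated, so we can write

$$T=\{a\in\mathbb R^m:\langle c_s,a\rangle\ge0,\ s=1,\dots,r\}.$$

If (F1) fails, apply Lemma 2.4 with $\kappa=1$ and the pairs $(0,c_s)$. Then $G(a)=\mathbb R$ for $a\in T$, and $G(a)=\emptyset$ otherwise. The equality in Lemma 2.4(iii) holds for the members of $\mathcal R$ and fails for $B$.

Suppose finally that (F1) holds and (F2) fails. Let $c_l'$ be the sum of those $c_s$ which are orthogonal to $b^l$, an empty sum being zero. For $a\in T$ one has $\langle c_l',a\rangle\ge0$, with equality exactly when $b^l-\delta a\in T$ for some $\delta>0$. Apply Lemma 2.4 with $\kappa=1$ and all the pairs $(0,c_s)$ and $(1,c_l')$. For $a\in T$ this gives

$$G(a)=\begin{cases}\mathbb R,&\text{if }\langle c_l',a\rangle>0\text{ for all }l,\\(-\infty,0],&\text{otherwise.}\end{cases}$$

Since (F2) fails, every $A\in\mathcal R$ contains a vector of the first kind. Hence $w$ is of the first kind too, and $\sum_kG(a^k)=\mathbb R=G(w)$. On the other hand, $\sum_lG(b^l)=(-\infty,0]$. Parts (ii) and (iii) of Lemma 2.4 complete the proof. ∎

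*Remark 3.* The theorem also settles mixed hypotheses in normed spaces of dimension at least $m+2$. Assume $(RC)$ on a finite set $\mathcal R$ and $(LSC)$ on a finite set $\mathcal L$. We may include in $\mathcal R$ the trivial splitting $(w)$, for which $(RC)$ always holds. These assumptions force $(RC_B)$ exactly when $B$ follows from $\mathcal R$, and they force $(LSC_B)$ exactly when $B$ follows from $\mathcal R\cup\mathcal L$. Thus lower semicontinuous type conditions never help to derive a closedness type one in this setting.

*Remark 4.* Three examples show the range of the criterion. Each applies equally to $(LSC)$ and to $(RC)$.

- For the splittings in (9), regularity passes from $A$ to $B$ in every finite dimensional space. This implication fails in every infinite dimensional normed space.
- Regularity passes from $((3,3),(3,0),(0,3))$ to $((2,2),(4,0),(0,4))$ in every space, although there is no plan from the first splitting to the second.
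- In finite dimension, $((1,0,0),(1,1,0),(0,1,2))$ follows from $((2,1,0),(0,1,2))$ and $((1,0,0),(1,2,2))$ together, but from neither alone.

The counterexamples can be combined so as to prescribe both regularity conditions at once. Let $\mathcal D$ be a finite set of splittings containing $(w)$. Call a subset of $\mathcal D$ *saturated in $X$* if it contains $(w)$ and every member of $\mathcal D$ which follows from it in $X$. This notion depends on $X$ only through whether its dimension is finite.

**THEOREM 4.2** *Let $\mathcal R\subseteq\mathcal L\subseteq\mathcal D$. Consider families for which*

$$\{A\in\mathcal D:(RC_A)\text{ holds}\}=\mathcal R,\qquad\{A\in\mathcal D:(LSC_A)\text{ holds}\}=\mathcal L.$$

(i) *Such a family exists on some finite dimensional space if and only if $\mathcal R$ and $\mathcal L$ are saturated in $\mathbb R$.*

(ii) *Such a family exists on some separated locally convex space if and only if $\mathcal R$ and $\mathcal L$ are saturated in $\ell_2$. It can then be found on $\ell_2$.*

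*Proof.* Necessity follows from Theorem 4.1(i). For (ii) we also use that $T_{\ell_2}(\cdot)\subseteq T_X(\cdot)$ for every $X$, so a set saturated in $X$ is saturated in $\ell_2$.

For sufficiency let $Z=\mathbb R^{m+2}$ in (i) and $Z=\ell_2$ in (ii). For each $B\in\mathcal D\setminus\mathcal R$, take the family on $Z$ given by Theorem 4.1(ii)(a) for $\mathcal R$ and $B$. For each $B\in\mathcal D\setminus\mathcal L$, take the family given by Theorem 4.1(ii)(b) for $\mathcal L$ and $B$. Add the family of zero functions, and denote the resulting families by $(f_i^\nu)_{i\in N}$, $\nu=1,\dots,M$. All of them satisfy $(RC)$ on $\mathcal R$ and $(LSC)$ on $\mathcal L$. On $Z^M$ put

$$f_i(x_1,\dots,x_M)=\sum_\nu f_i^\nu(x_\nu).$$

Conjugation and infimal convolution act on each factor separately, so

$$f_w^*(u_1,\dots,u_M)=\sum_\nu(f_w^\nu)^*(u_\nu),\qquad h_A(u_1,\dots,u_M)=\sum_\nu h_A^\nu(u_\nu).$$

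Each $(f_w^\nu)^*$ is proper and $h_A^\nu\ge(f_w^\nu)^*$. Hence $h_A=f_w^*$ exactly when the corresponding equality holds in every factor. The same is true of equality together with attainment of all finite infima. Thus the new family satisfies $(LSC_A)$, respectively $(RC_A)$, exactly when all the factors do, and it has the prescribed pattern. Finally, $\ell_2^M$ is isomorphic to $\ell_2$. ∎

For $w=(1,\dots,1)$, a partition of $N$ defines a splitting through the characteristic vectors of its blocks. These are the splittings in which no function is shared.

**COROLLARY 4.3** *Let $\mathcal R\subseteq\mathcal L$ be sets of partitions of $N$. There is a family on some finite dimensional space which satisfies $(RC)$ exactly for the partitions in $\mathcal R$ and $(LSC)$ exactly for those in $\mathcal L$ if and only if both sets are nonempty and closed under merging blocks.*

*Proof.* By Remark 1, a partition follows from a nonempty set of partitions exactly when one of them refines it. Apply Theorem 4.2(i). ∎

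*Remark 5.* All the splittings compared here belong to the same objective function, and $(LF)$ occurs only as a conclusion. The positive parts of Theorems 3.1 and 4.1 hold in every separated locally convex space. We do not claim their converses in each individual non-normable space or in dimensions below $m+2$.
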